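# Line Segments Suffice for Summary Statistic Privacy in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Summary statistic privacy, introduced by Lin, Wang, Sekar and Fanti, is the probability that an attacker guesses a statistic of a data distribution from a distorted release. Their mechanisms cut the parameter space into parallel line segments, and are near-optimal for certain uniform priors. We ask whether one-dimensional bins still suffice when there are many correlated parameters. We prove that they do for every log-concave prior, every linear secret, and every distortion given by a norm. A deterministic mechanism that partitions the parameter space into line segments and releases midpoints has guessing probability within a universal constant factor of the best randomized mechanism with the same distortion. The constant does not depend on the dimension, and one partition serves all guessing tolerances at once. The segments cannot in general be parallel: hiding the median of $n$ uniform samples requires $e^{\Omega(\sqrt n)}$ different directions. For quantiles of uniform samples we also determine the whole tradeoff up to constants, and find a cube-root regime.

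## I. Introduction

An organization that shares data may need to conceal an aggregate of it, such as its mean traffic or a high quantile of its load. Lin, Wang, Sekar and Fanti [1] formalized this problem. The data distribution has a parameter $\theta\in\mathbb R^q$ drawn from a prior. The holder releases a distribution within Wasserstein distance $\Delta$ of the true one, and an attacker tries to guess a secret $g(\theta)$ within a tolerance $\epsilon$.

The mechanisms analyzed in [1] share a notable feature. Each partitions the parameter space into parallel line segments and reveals which segment contains $\theta$. It therefore discloses $q-1$ coordinates exactly and hides only one.

For two parameters with a uniform prior this is efficient. In high dimension there is reason to doubt it. The disclosed coordinates may nearly determine the hidden one, and a line through a typical point of a convex body often leaves the body almost at once. A general mechanism, in contrast, can spread its uncertainty over all $q$ dimensions. This leads to our question: *how much privacy is lost by requiring every bin to be a line segment?*

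### A. Contributions

We study log-concave priors, linear secrets, and distortions given by a norm.

- **Segments suffice (§IV, §V).** There is a partition into segments whose guessing probability is within a universal constant factor of optimal, simultaneously for all $\epsilon$. We assume neither independent parameters nor small bins. The main new tool is an expansion inequality for log-concave measures (Lemma 4).
- **Parallel segments do not (§VI).** One direction is enough for Gaussian priors. For the median of $n$ uniform samples, one direction loses a factor $\Omega(\sqrt n)$, and a constant factor requires $e^{\Omega(\sqrt n)}$ directions.
- **The tradeoff for sample quantiles (§VI).** We give an explicit mechanism and a matching lower bound. For the median and $n^{-2}\le\Delta\le n^{-1/2}$, the optimal guessing probability has order $\min\{1,\epsilon(n/\Delta)^{1/3}\}$.

## II. Related Work

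We discuss work on privacy mechanisms first, and then the geometric methods that we use.

### A. Privacy Against Guessing Attackers

**Summary statistic privacy.** Under uniform priors, [1] shows that parallel segments come within a factor 2 of the optimal distortion for a location parameter and for exponential data. For several two-parameter families the factor is asymptotically at most 3. For priors with Lipschitz densities, [1] gives upper bounds, and it leaves correlated and high-dimensional parameters open. Later work treats several secrets [2] and a prior-independent leakage measure [3], and analyzes quantization in particular models. We know of no earlier optimality guarantee that is uniform over the dimension and over a general class of correlated priors.

**Other formulations.** Guessing probability was studied in [4], and hard distortion constraints in [5]. Farokhi [6] shows that quantization is optimal within a class of deterministic policies in a non-stochastic model. Pääkkönen [7] optimizes additive noise for a scalar integer secret. These works do not ask how many dimensions a bin must have.

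### B. One-Dimensional Reductions

**Needle decompositions** reduce inequalities for log-concave measures to inequalities on segments [8]. We use the optimal transport version due to Klartag [9], extended to normed spaces by Cavalletti and Mondino [10] and by Ohta [11]. Elboim and Klartag [12] study how long such segments can be. Our Lemma 2 is a continuous analogue of symmetric chain decompositions [13].

**Hardest one-dimensional subproblems.** Donoho [14] showed that estimating a linear functional in Gaussian noise is nearly as hard on one segment as on a whole convex set. See [15] for log-concave noise and a different risk. Our Proposition 2 adapts Donoho's idea. The main theorem needs more than one hard segment, since its segments must partition the entire prior.

## III. Problem Formulation

**Notation.** We write $A^r$ for the closed $r$-neighborhood of $A$, $\mu|_A$ for the restriction of a measure, $F_\pm$ for positive and negative parts, and $\|\cdot\|_*$ for the dual norm.

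**Original data and secret.** The parameter $\theta\in\Theta\subseteq\mathbb R^q$ has prior $\mu$, and the secret is $g(\theta)$. We make the following assumption throughout.

**Assumption 1.** *The prior has a log-concave density $f$, and $\Theta=\{f>0\}$. The function $g$ is linear and nonzero. The distance between the data distributions with parameters $\theta$ and $\theta'$ is $\|\theta-\theta'\|$ for some norm.*

The conditions on the secret and the distance hold in the following settings.

- Suppose that the quantile function of the data is $\sum_i\theta_i\psi_i$, with linearly independent integrable $\psi_i$. The Wasserstein-1 distance is then $\int_0^1|\sum_i(\theta_i-\theta_i')\psi_i|$, and means and quantiles are linear. This covers the Gaussian, uniform and (shifted) exponential families of [1], where the standard deviation is also linear.
- As a special case, $\theta$ can be a sorted dataset, identified with its empirical distribution. Its law is log-concave if the records are i.i.d. from a log-concave density.
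- For translates of a fixed distribution on $\mathbb R^q$, the Wasserstein-1 distance is the ground norm of the shift. So every norm arises.

**Data release mechanism and distortion.** A mechanism $\mathcal M$ maps $\theta$ to a possibly random distribution $Y$, which need not belong to the family. It is *admissible* if $Y$ is always within distance $\Delta$ of the true distribution. Let $\mu_y$ be the posterior of $\theta$ given $Y=y$. By the triangle inequality, for an admissible mechanism,

$$\text{almost every }\mu_y\text{ is concentrated on a set of diameter at most }2\Delta. \tag{1}$$

**Privacy metric.** The attacker knows $\mu$ and $\mathcal M$. As in [1],

$$\Pi_\epsilon(\mathcal M)=\sup_{\hat g}\mathbb P\big(|\hat g(Y)-g(\theta)|\le\epsilon\big)=\mathbb E\,c_Y(\epsilon),\qquad c_y(\epsilon)=\sup_{a\in\mathbb R}\mu_y(|g-a|\le\epsilon).$$

**Formulation.** Following [1, Appendix A], we fix the distortion and minimize the guessing probability. Let $\Pi^*_\epsilon(\Delta)$ be the infimum of $\Pi_\epsilon$ over all admissible mechanisms.

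A *segment quantizer* is a Borel map that partitions $\Theta$ into bounded line segments, possibly single points, and sends each segment to its midpoint. We compare segment quantizers with $\Pi^*_\epsilon(\Delta)$.

## IV. General Lower Bounds on Privacy-Distortion Tradeoffs

Some parts of the prior may be harder to protect than others, and our first bound records this. Call an output $y$ *$\tau$-exposed* if $c_y(21\tau)>1/2$. For $j\ge1$, define

$$\tau_j=\tfrac12\sup\big\{\tau:\ \mathbb P(Y\text{ is }\tau\text{-exposed})\le2^{-j}\text{ for some admissible mechanism}\big\}. \tag{2}$$

These numbers are finite by (1). They are positive, because a fine grid quantizer is admissible and gives atomless posteriors for $g$. Put

$$\Lambda(\epsilon)=\sum_{j\ge1}2^{-j}\min\{1,\epsilon/\tau_j\}.$$

**Theorem 1 (Lower bound).** *For every $\epsilon>0$, we have $\Pi^*_\epsilon(\Delta)\ge\Lambda(\epsilon)/256$.*

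Different terms of $\Lambda$ may come from different mechanisms. In §V we match all of them with a single segment quantizer.

*Proof.* Fix an admissible mechanism and let $a_j=\min\{1,\epsilon/\tau_j\}$. By (2), the output is $3\tau_j$-exposed with probability greater than $2^{-j}$. An interval of length $126\tau_j$ is covered by $\lceil63\tau_j/\epsilon\rceil\le64/a_j$ intervals of length $2\epsilon$. Hence such an output has $c_y(\epsilon)\ge a_j/128$.

The decreasing rearrangement of $c_Y(\epsilon)$ is therefore at least $a_j/128$ on $(2^{-j-1},2^{-j})$. Integrating over these intervals gives the claim. ∎

For the case studies we use a more explicit bound. It applies the covering argument of [1] to a Lipschitz approximation of the secret.

**Proposition 1.** *If $h$ is $L$-Lipschitz and $\int(g-h)^2d\mu\le\sigma^2$, then*

$$\Pi^*_\epsilon(\Delta)\ge\frac34\cdot\frac{\epsilon}{\epsilon+L\Delta+2\sigma}.$$

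*Proof.* The event $|g-h|\le2\sigma$ has probability at least $3/4$. By (1), under each posterior it confines $g$ to an interval of length $2(L\Delta+2\sigma)$. This interval is covered by at most $1+(L\Delta+2\sigma)/\epsilon$ intervals of length $2\epsilon$. ∎

## V. Data Release Mechanisms

We state the guarantee in §V-A, construct the mechanism in §V-B, and analyze it in §V-C.

### A. Optimality of Segment Quantizers

**Theorem 2 (Segments suffice).** *Under Assumption 1, for every $\Delta>0$ there is an admissible segment quantizer $\mathcal Q$ such that*

$$\Pi_\epsilon(\mathcal Q)\le9500\,\Lambda(\epsilon)\le C\,\Pi^*_\epsilon(\Delta)\qquad\text{for all }\epsilon>0,$$

*where $C=3\cdot10^6$.*

The competing mechanism may be randomized and may depend on $\epsilon$, while $\mathcal Q$ is deterministic and does not. We have not optimized $C$. Its significance is that it does not depend on the dimension, prior, norm or secret.

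**Corollary 1.** *(i) For every integer $m\ge1$, we have $\Pi^*_\epsilon(\Delta/m)\le Cm\,\Pi^*_\epsilon(\Delta)$.*

*(ii) If a prior density lies between $af$ and $bf$ for a log-concave density $f$, then some segment quantizer is optimal for it within a factor $Cb/a$.*

*Proof.* For (i), split every bin of $\mathcal Q$ into $m$ equal parts. This divides the distortion by $m$ and multiplies $\Pi_\epsilon$ by at most $m$. For (ii), the success probability of any attacker against any mechanism is linear and monotone in the prior density. ∎

Part (i) has no dimension-free analogue for general priors. Take the uniform prior on the points $\Delta e_1,\dots,\Delta e_q$ of $\ell_1^q$, with well-separated secrets. Then $\Pi_\epsilon^*(\Delta)=1/q$, but $\Pi_\epsilon^*(\Delta/2)=1$.

### B. Instantiating the Segment Quantizer

**Normalization.** Choose a norm between $\|\cdot\|/(2\Delta)$ and $\|\cdot\|/\Delta$ whose square is smooth with positive definite Hessian away from the origin. In the rest of §V and in Appendix A, $\|\cdot\|$ denotes this new norm. Lengths, neighborhoods and Lipschitz constants refer to it.

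Admissible mechanisms now have posteriors of diameter at most 2. A segment quantizer is admissible if its bins have length at most 1. Let $\Omega$ be the interior of $\Theta$, so that $\mu(\Omega)=1$.

The construction uses four lemmas, whose proofs are in Appendix A. The first is known.

**Needles.** Let $\varphi$ be 1-Lipschitz. Consider the maximal segments, possibly unbounded, along which $\varphi$ increases at unit speed. The *needles* of $\varphi$ are the relative interiors of these segments, intersected with $\Omega$. They are disjoint because the norm is strictly convex. Their union $T$ and their unit direction field $v$ are Borel. Write $\mu|_T=\int\mu_\gamma\,\mathfrak q(d\gamma)$ for the disintegration into probability measures on the needles.

**Lemma 1 (Needle decomposition [9]–[11]).** *Let $\int F\,d\mu=0$ and $\int|F(x)|(1+\|x\|)\,d\mu<\infty$. Let $\varphi$ maximize $\int\varphi F\,d\mu$ among 1-Lipschitz functions. Then:*

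*(a) Almost every $\mu_\gamma$ has a positive log-concave density on $\gamma$.*

*(b) Almost every needle has $\int F\,d\mu_\gamma=0$, and $F=0$ $\mu$-almost everywhere off $T$.*

*(c) Let $\pi$ be a coupling of $F_-\mu$ and $F_+\mu$ that minimizes $\int\|x-x'\|\,d\pi$. For $\pi$-almost every pair, $x\in T$ and $x'=x+sv(x)$ with $s=\varphi(x')-\varphi(x)>0$.*

The next lemma supplies needles along which the secret changes quickly.

**Lemma 2 (Steep needles).** *For every $\tau>0$ there is a $\tau$-Lipschitz function $h$ such that almost every needle $\gamma$ of $h/\tau$ satisfies Lemma 1(a) and*

$$g(v)\ge\tau,\qquad |g-h|\le|g-\bar t_\gamma|\ \text{ on }\gamma,\qquad\text{where }\bar t_\gamma=\int g\,d\mu_\gamma .$$

*Moreover, $g=h$ $\mu$-almost everywhere off the needles.*

These needles protect the secret unless they are too short. Short needles lie in the thin set $\{|g-h|\le\epsilon\}$, so we must show that this set has little mass. The definition of $\tau_j$ gives only constant-factor information, at the coarse scale $\tau_j$.

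**Lemma 3 (Escape).** *For every $j\ge1$ there is a 1-Lipschitz function $w_j:\mathbb R^q\to[0,1]$ with $\mu(w_j>0)\le2^{1-j}$ and the following property. For $\tau=\tau_j$, every $\tau$-Lipschitz $h$, and every compact $B\subseteq\{w_j<1\}$,*

$$\mu(B)\le4\,\mu\big(B^3\cap\{|g-h|\ge20\tau\}\big). \tag{3}$$

The key step converts this coarse information into a bound that is linear in $\epsilon$.

**Lemma 4 (Expansion).** *Let $\tau\ge12\epsilon$, let $h$ be $\tau$-Lipschitz, and let $E\subseteq\{|g-h|\le\epsilon\}$ be closed. If (3) holds for all compact $B\subseteq E^{1/5}$, then*

$$\mu(E)\le360\,\frac\epsilon\tau\,\mu(E^{1/5}).$$

**Combining the scales.** For each $j$, let $h_j$ and the *level-$j$ needles* come from Lemma 2 with $\tau=\tau_j$. Discard the null family of needles with $g(v)<\tau_j$. Needles of different levels may cross, so we give each level its own region.

Put $w_0\equiv1$. For thresholds $U_i\in[1/3,2/3]$ and offsets $V_j\in[0,\tau_j)$, define for $j\ge1$

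$$O_j=\big\{x\in\Omega:\ w_{j-1}(x)>U_{j-1},\ \ w_i(x)<U_i\text{ for all }i\ge j,\ \ g(x)\notin V_j+\tau_j\mathbb Z\big\}.$$

If $w_i(x)\ge1/3$, then $w_i>0$ on the open ball of radius $1/3$ about $x$. Since $\mu(w_i>0)\to0$, only finitely many $w_i$ reach $1/3$ on any compact subset of $\Omega$. Hence the sets $O_j$ are open. They are disjoint, and they cover almost all of $\Omega$ provided that $\mu(w_i=U_i)=0$ for every $i$. Also,

$$\mu(O_j)\le\mu(w_{j-1}>0)\le4\cdot2^{-j}. \tag{4}$$

**Mechanism 1 (For a log-concave prior).** *The bins are the connected components of $\gamma\cap O_j$, for all $j\ge1$ and all level-$j$ needles $\gamma$. Every other point of $\Theta$ is its own bin. Release the midpoint of the bin that contains $\theta$.*

The endpoints of the bin through $x$ are Borel functions of $x$, because $O_j$ is open, $h_j$ is continuous and $v$ is Borel. So this is a segment quantizer. We fix $U_i$ and $V_j$ below, without reference to $\epsilon$.

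### C. Analyzing the Segment Quantizer

We now prove Theorem 2.

**(1) Distortion analysis.** Along a level-$j$ bin, $g$ increases at speed at least $\tau_j$ and changes by at most $\tau_j$. So every bin has length at most 1.

**(2) Choice of thresholds.** Parametrize each level-$j$ needle by $t=g(x)$, and let $p_\gamma$ be the density of $\mu_\gamma$ in this coordinate. Define the weighted number of crossings of a set $Z$ by

$$N_j(Z)=\int\sum_{t\in\gamma\cap Z}p_\gamma(t)\ \mathfrak q_j(d\gamma).$$

On these needles $|dw_i/dt|\le1/\tau_j$. The one-dimensional area formula gives

$$\int_{1/3}^{2/3}N_j(w_i=s)\,ds\le\frac{\mu(w_i>0)}{\tau_j}\le\frac{2^{1-i}}{\tau_j}.$$

By averaging, we can choose each $U_i$ so that $\mu(w_i=U_i)=0$ and

$$\sum_{j=1}^{i+1}(2/3)^{i+1-j}\,\tau_j\,N_j(w_i=U_i)\le9\cdot2^{1-i}.$$

For $i\ge j-1$, this implies $N_j(w_i=U_i)\le36\,(3/4)^{i+1-j}\,2^{-j}/\tau_j$. The sum of these bounds over $i\ge j-1$ is $144\cdot2^{-j}/\tau_j$.

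By averaging and (4), we can also choose $V_j$ so that

$$N_j\big(g\in V_j+\tau_j\mathbb Z,\ w_{j-1}>0\big)\le4\cdot2^{-j}/\tau_j.$$

Every point of $\Omega\cap\partial O_j$ lies in one of the sets just counted. Therefore

$$N_j(\partial O_j)\le148\cdot2^{-j}/\tau_j. \tag{5}$$

**(3) Privacy analysis.** Fix $\epsilon$ and an attacker, who may be taken to be deterministic. Let $S$ be the set of parameters on which the attacker succeeds. Within each bin, $S$ lies in a $t$-interval of length $2\epsilon$. We claim that

$$\mu(S\cap O_j)\le9500\cdot2^{-j}\min\{1,\epsilon/\tau_j\}. \tag{6}$$

If $\tau_j<12\epsilon$, this follows from (4). Assume that $\tau_j\ge12\epsilon$, and put

$$E_j=\{|g-h_j|\le\epsilon,\ \ w_j\le3/4,\ \ w_{j-1}\ge1/4\}.$$

On $E_j^{1/5}$ we have $w_j<1$ and $w_{j-1}>0$. Lemmas 3 and 4, together with (4), give

$$\mu(E_j)\le1440\cdot2^{-j}\epsilon/\tau_j. \tag{7}$$

A log-concave density on $\mathbb R$ is at most $e$ times its value at its mean [16]. Since it is also unimodal,

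$$p_\gamma(t)\le e\,p_\gamma(t')\qquad\text{whenever }t'\text{ lies between }\bar t_\gamma\text{ and }t. \tag{8}$$

We split $S\cap O_j$ into three parts.

*Points off the level-$j$ needles.* Almost all of these have $g=h_j$, so they belong to $E_j$.

*A bin that contains the barycenter $\bar t_\gamma$ of its needle.* Points of $\gamma$ with $|t-\bar t_\gamma|\le\epsilon$ are within distance $\epsilon/\tau_j\le1/12$ of the barycenter, which lies in $O_j$. By Lemma 2 they also have $|g-h_j|\le\epsilon$. Hence they belong to $E_j$.

Let $[a,a']$ be the part of the attacker's interval to the right of $\bar t_\gamma$. The map $t\mapsto\bar t_\gamma+(t-a)/2$ sends it into $[\bar t_\gamma,\bar t_\gamma+\epsilon]$ and moves each point toward $\bar t_\gamma$. By (8), its mass is at most $2e\,\mu_\gamma([\bar t_\gamma,\bar t_\gamma+\epsilon])$. The left part is symmetric. So this bin contributes at most $2e\,\mu_\gamma(E_j)$.

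*Any other bin.* Its endpoint $c$ nearest to $\bar t_\gamma$ lies in $\gamma\cap\partial O_j$. By (8), the bin contributes at most $2\epsilon\cdot e\,p_\gamma(c)$. Each such point is an endpoint of at most two bins.

Integrating over the needles and using (5) and (7),

$$\mu(S\cap O_j)\le2e\,\mu(E_j)+4e\epsilon\,N_j(\partial O_j)\le3472\,e\cdot2^{-j}\epsilon/\tau_j.$$

This proves (6). Summing over $j$ gives $\Pi_\epsilon(\mathcal Q)\le9500\,\Lambda(\epsilon)$, and Theorem 1 completes the proof. ∎

## VI. Case Studies

We now ask when the segments can be parallel, as they are in [1]. Here $\|\cdot\|$ is again the original norm. The proofs are in Appendix B.

### A. Secret = Linear Statistic, Gaussian Prior

For Gaussian priors, one direction suffices whatever the correlations.

**Proposition 2.** *Let $\mu$ be Gaussian with nonsingular covariance $\Sigma$, and let*

$$\lambda=\max\{g(v):\ \|v\|\le\Delta,\ v^\top\Sigma^{-1}v\le1\}.$$

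*Then $\Pi^*_\epsilon(\Delta)\ge\frac14\min\{1,\epsilon/\lambda\}$. An admissible segment quantizer with all bins parallel to a maximizer $v$ has $\Pi_\epsilon\le3\epsilon/\lambda$.*

The slope rule of [1] maximizes $g(v)$ subject to the first constraint alone. The second constraint keeps the disclosed coordinates from determining the hidden one.

### B. Secret = Quantile of a Dataset

Let $\theta_1<\dots<\theta_n$ be $n$ i.i.d. uniform samples from $(0,1)$, sorted, and put $\theta_0=0$ and $\theta_{n+1}=1$. The Wasserstein-1 distance between empirical distributions is given by the norm $\|x\|=\frac1n\sum_i|x_i|$. The secret is $\theta_k$. Let $m_0=\min\{k,n+1-k\}$.

**Mechanism 2 (For secret = sample quantile).** *Choose an integer $m$ with $1\le m\le m_0$. Hold fixed every $\theta_i$ with $|i-k|\ge m$, and also the ratios*

$$\frac{\theta_i-\theta_{k-m}}{\theta_k-\theta_{k-m}}\quad(k-m<i<k),\qquad\frac{\theta_{k+m}-\theta_i}{\theta_{k+m}-\theta_k}\quad(k<i<k+m).$$

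*As $\theta_k$ varies, $\theta$ traces a line segment. Cut it wherever $\theta_k\in(n\Delta/m)\mathbb Z$, and release the midpoint of the piece that contains $\theta$.*

The mechanism stretches the samples on one side of the quantile and compresses those on the other. The direction of a bin depends on the ratios, and hence on the data.

**Proposition 3.** *Let*

$$\lambda=\min\Big\{n\Delta,\ \ (\Delta/n)^{1/3},\ \ \sqrt{m_0}/n\Big\}.$$

*Then $\Pi^*_\epsilon(\Delta)\ge\frac3{20}\min\{1,\epsilon/\lambda\}$. Mechanism 2, with $m=\lfloor(n^2\Delta)^{2/3}\rfloor$ clipped to $[1,m_0]$, is admissible and has $\Pi_\epsilon\le8\epsilon/\lambda$.*

In this model the lower bound of [1] is $\lceil n\Delta/\epsilon\rceil^{-1}$, which captures only the first regime. In the middle regime, a small guessing probability $\Pi$ costs distortion of order $n(\epsilon/\Pi)^3$.

The varying directions in Mechanism 2 are necessary.

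**Proposition 4.** *In this model, a segment quantizer whose bins use at most $N$ directions has $\Pi_\epsilon\ge1-Ne^{-2n\epsilon}$, whatever its distortion.*

Consider the median, with $n=2k-1$ and $\Delta=n^{-1/2}$. Mechanism 2 has $\Pi_\epsilon\le12\epsilon\sqrt n$, and two consequences follow.

1. At $\epsilon=1/n$, every quantizer with parallel bins loses a factor of at least $\sqrt n/14$.
2. At $\epsilon=\delta/\sqrt n$, the optimum is at most $12\delta$, while any quantizer with at most $e^{\delta\sqrt n}$ directions has $\Pi_\epsilon\ge1-e^{-\delta\sqrt n}$. Since $\delta$ can be any small constant, a constant approximation factor requires $e^{\Omega(\sqrt n)}$ directions.

## VII. Discussion and Future Work

Under Assumption 1, a holder can disclose all but one degree of freedom, use no randomness, and ignore the attacker's tolerance, at a constant-factor cost in guessing probability. The hidden direction must be allowed to depend on the data. Several limitations remain.

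**Other priors.** Some condition on the prior is necessary, even for $q=2$. Take the uniform prior on $N$ tiny discs inside a ball of radius $\Delta$, with no line meeting three of them. Let the secret vary by less than $2\epsilon$ within each disc and by more than $2\epsilon$ between discs. A constant release has $\Pi_\epsilon=1/N$, while every segment quantizer has $\Pi_\epsilon\ge1/2$.

**Constants and computation.** Theorem 2 is a structural result. Its constant is too large for calibrating a release, and Mechanism 1 is not an efficient algorithm. The mechanisms of §VI are explicit and have small constants.

**Other secrets.** The proof uses linearity of $g$ along the needles. We do not know whether segments suffice for a nonlinear secret such as the sample variance, or whether $d$-dimensional convex bins suffice for $d$ linear secrets.

## References

[1] Z. Lin, S. Wang, V. Sekar, G. Fanti, "Summary statistic privacy in data sharing," arXiv:2303.02014, 2023.

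[2] S. Wang, R. Wei, M. Ghassemi, E. Kreacic, V. K. Potluru, "Guarding multiple secrets: Enhanced summary statistic privacy for data sharing," preprint, 2024.

[3] S. Wang, Z. Lin, G. Fanti, "Statistic maximal leakage," arXiv:2411.18531, 2024.

[4] S. Asoodeh, M. Diaz, F. Alajaji, T. Linder, "Privacy-aware guessing efficiency," *IEEE ISIT*, 2017.

[5] J. Liao, O. Kosut, L. Sankar, F. P. Calmon, "Privacy under hard distortion constraints," *IEEE ITW*, 2018.

[6] F. Farokhi, "Development and analysis of deterministic privacy-preserving policies using non-stochastic information theory," *IEEE Trans. Inf. Forensics Secur.*, 2019.

[7] J. Pääkkönen, "Optimal additive integer masks for one-guess vulnerability under an absolute-moment budget," arXiv:2611.16066, 2026.

[8] L. Lovász, M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Structures Algorithms*, 1993.

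[9] B. Klartag, "Needle decompositions in Riemannian geometry," *Mem. Amer. Math. Soc.*, 2017.

[10] F. Cavalletti, A. Mondino, "Sharp and rigid isoperimetric inequalities in metric-measure spaces with lower Ricci curvature bounds," *Invent. Math.*, 2017.

[11] S. Ohta, "Needle decompositions and isoperimetric inequalities in Finsler geometry," *J. Math. Soc. Japan*, 2018; arXiv:1506.05876.

[12] D. Elboim, B. Klartag, "Long lines in subsets of large measure in high dimension," arXiv:2202.02836, 2022.

[13] N. G. de Bruijn, C. van Ebbenhorst Tengbergen, D. Kruyswijk, "On the set of divisors of a number," *Nieuw Arch. Wiskunde*, 1951.

[14] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, 1994.

[15] S. Foucart, G. Paouris, "Near-optimal estimation of linear functionals with log-concave observation errors," arXiv:2301.07228, 2023.

[16] M. Fradelizi, "Sections of convex bodies through their centroid," *Arch. Math.*, 1997.

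[17] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[18] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 1965.

## Appendix A. Proofs of the Lemmas

### A. Proof of Lemma 1

Theorems 1.1 and 1.2 of [11] give (a) and (b) for a smooth positive measure on a complete Finsler manifold with $\mathrm{Ric}_\infty\ge0$. They apply to our normed space with each Gaussian weight $e^{-|x|_2^2/i}dx$, $i\ge1$, and the function $Ffe^{|x|_2^2/i}$.

The maximal segments depend only on $\varphi$. By uniqueness of disintegration, the conditional densities on almost every segment are therefore proportional to $e^{-|x|_2^2/i}\rho_\gamma$, for one positive function $\rho_\gamma$. These are log-concave for all $i$, so $\rho_\gamma$ is log-concave. The conditional density of $\mu$ is proportional to $f\rho_\gamma$, which gives (a) and (b).

For (c), Kantorovich–Rubinstein duality [17, Theorem 5.10] gives $\varphi(x')-\varphi(x)=\|x'-x\|$ for $\pi$-almost every pair. Almost every pair also has $F(x)<0<F(x')$. So $x\ne x'$, and $x\in T$ by (b). For small $\delta>0$,

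$$\|x'-x\|+\delta=\varphi(x')-\varphi(x-\delta v(x))\le\|x'-x+\delta v(x)\|.$$

Strict convexity of the norm forces $x'-x$ to be a positive multiple of $v(x)$. ∎

### B. Proof of Lemma 2

The $\tau$-Lipschitz functions form a convex subset of $L^2(\mu)$, which is closed by the Arzelà–Ascoli theorem. Let $h$ be the projection of $g$ onto this set, and put $u=g-h$. Then

$$\int u\,(h'-h)\,d\mu\le0\qquad\text{for every }\tau\text{-Lipschitz }h'.$$

Taking $h'=h\pm1$ gives $\int u\,d\mu=0$. Thus Lemma 1 applies with $F=u$ and $\varphi=h/\tau$. In particular, $u=0$ almost everywhere off the needles. On almost every needle, $u$ is affine with slope $g(v)-\tau$ and has mean zero.

Suppose that the needles with $g(v)<\tau$ have positive mass. Then they also have positive mass under $u_-\mu$. By Lemma 1(c), an optimal coupling contains a pair $(x,x')$ with $x$ on such a needle, $u(x)<0<u(x')$, and

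$$u(x')-u(x)=s\,\big(g(v(x))-\tau\big)<0.$$

This is a contradiction. Hence almost every needle has $g(v)\ge\tau$, and on it $u=(1-\tau/g(v))(g-\bar t_\gamma)$. ∎

### C. Proof of Lemma 3

Let $\tau=\tau_j$. By (2), some admissible mechanism has a $\tau$-exposed output with probability at most $2^{-j}$. Split the prior as $\mu=\alpha+\beta$, where

$$\alpha(\cdot)=\mathbb P(\theta\in\cdot,\ Y\text{ is }\tau\text{-exposed}).$$

Let $w=w_j$ maximize $\int w\,d(\alpha-\beta)$ over 1-Lipschitz functions with values in $[0,1]$. A maximizer exists by the Arzelà–Ascoli theorem.

Comparing $w$ with $(w-\delta)_+$ gives $\int\min\{w/\delta,1\}\,d(\alpha-\beta)\ge0$. Letting $\delta\to0$, we obtain $\beta(w>0)\le\alpha(w>0)\le2^{-j}$. Thus $\mu(w>0)\le2^{1-j}$.

Now let $B\subseteq\{w<1\}$ be compact and nonempty. Put $\delta=1-\max_Bw>0$ and

$$w'(x)=\max\Big\{w(x),\ \max_{b\in B}\big(w(b)+\delta-\|x-b\|\big)\Big\}.$$

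This function is 1-Lipschitz with values in $[0,1]$. The difference $w'-w$ lies in $[0,\delta]$, equals $\delta$ on $B$, and vanishes off $B^1$. Optimality of $w$ gives $\alpha(B)\le\beta(B^1)$. Hence $\mu(B)\le2\beta(B^1)$.

Finally, consider an output $y$ that is not $\tau$-exposed and has $\mu_y(B^1)>0$. Its posterior lives on a set of diameter at most 2, so $\mu_y(B^3)=1$. On that set $h$ varies by at most $2\tau$. The event $|g-h|<20\tau$ therefore confines $g$ to an interval of length $42\tau$, and has posterior probability at most $1/2$.

It follows that almost every output that is not $\tau$-exposed satisfies

$$\mu_y(B^1)\le2\,\mu_y\big(B^3\cap\{|g-h|\ge20\tau\}\big).$$

Integrating over these outputs gives $\beta(B^1)\le2\mu(B^3\cap\{|g-h|\ge20\tau\})$, and (3) follows. ∎

### D. Proof of Lemma 4

We show that the worst expansion ratio inside $E$ improves on itself unless it is already of order $\epsilon/\tau$. Put $u=g-h$, $Z=\{|u|\ge20\tau\}$, $r=1/5$ and $R=r+3$. We may assume that $\mu(E)>0$. Define

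$$\kappa=\sup\Big\{\frac{\mu(A)}{\mu(A^r)}:\ A\subseteq E\text{ compact},\ \mu(A)>0\Big\}\in(0,1].$$

By inner regularity, it suffices to prove that $\kappa\le360\epsilon/\tau$. Fix a set $A$ as in the supremum.

*Step 1: transport $A$ into $Z$.* We use the following form of Hall's theorem. If finite Borel measures $\eta,\rho$ satisfy $\eta(K)\le\rho(K^R)$ for all compact $K$, then $\eta$ has a coupling with some $\nu\le\rho$ that is supported on $\{\|x-x'\|\le R\}$. This is Strassen's theorem [18, Theorem 11], after adding an auxiliary source point that carries the surplus mass of $\rho$ and may be matched anywhere.

For compact $K\subseteq A$, the definition of $\kappa$ and (3) give

$$\mu(K)\le\kappa\,\mu(K^r)\le4\kappa\,\mu(K^R\cap Z).$$

Hence $\mu|_A$ can be coupled within distance $R$ to a measure $\nu\le4\kappa\,\mu|_Z$.

*Step 2: decompose into needles.* Apply Lemma 1 to $F=d\nu/d\mu-\mathbf 1_A$. A maximizer $\varphi$ exists because $F$ has compact support. Since $A$ and $Z$ are disjoint, $F_-\mu=\mu|_A$ and $F_+\mu=\nu$.

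An optimal coupling has cost at most $R\mu(A)$. So at least half of its mass is on pairs with $\|x'-x\|\le2R=6.4$. For these pairs,

$$|u(x')-u(x)|\ge20\tau-\epsilon\ge3\tau\|x'-x\|,$$

and hence $|g(x'-x)|\ge2\tau\|x'-x\|$. By Lemma 1(c), the needles with $|g(v)|\ge2\tau$ carry at least half of $\mu(A)$.

*Step 3: expand along one needle.* Fix such a needle with $a=\mu_\gamma(A)>0$. By Lemma 1(b), $a\le4\kappa\,\mu_\gamma(Z)$. Changing the signs of both $g$ and $h$ if necessary, we may assume that $\mu_\gamma(u\ge20\tau)\ge a/(8\kappa)$.

Parametrize the line through $\gamma$ by $t=g(x)$, and let $p$ be the density of $\mu_\gamma$. In this coordinate $h$ is $\frac12$-Lipschitz, so the difference quotients of $u$ lie in $[\frac12,\frac32]$. Thus $A\cap\gamma$ lies in a $t$-interval of length $4\epsilon$, and it contains a point $t_0$ with $p(t_0)\ge a/(4\epsilon)$. Put

$$\ell=2\tau r=\frac{2\tau}5,\qquad I=\int_{t_0}^{t_0+\ell}p,\qquad J=\int_{t_0+\ell}^\infty p .$$

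The segment $[t_0,t_0+\ell]$ has norm length at most $r$, so $\mu_\gamma(A^r)\ge I$. For $t\le t_0+\ell$ we have $u\le\epsilon+3\ell/2<20\tau$, so $J\ge a/(8\kappa)$. There are two cases.

- If $p(t_0+\ell)\ge p(t_0)/18$, then unimodality gives $I\ge\ell\,p(t_0)/18\ge\tau a/(180\epsilon)$.
- Otherwise, log-concavity gives $p(t+\ell)\le p(t)/18$ for all $t\ge t_0$. Integrating, $J\le(I+J)/18$. Hence $I\ge17J\ge17a/(8\kappa)$.

*Step 4: conclude.* Integrating over the needles from Step 2,

$$\mu(A^r)\ge\frac{\mu(A)}2\,\min\Big\{\frac\tau{180\epsilon},\ \frac{17}{8\kappa}\Big\}.$$

Taking the supremum over $A$ gives $\kappa\le\max\{360\epsilon/\tau,\ 16\kappa/17\}$. Since $\kappa$ is positive and finite, $\kappa\le360\epsilon/\tau$. ∎

## Appendix B. Proofs for the Case Studies

Both upper bounds use one observation. Suppose that the secret has a unimodal density $p$ on a line, and that we cut the line into bins of $g$-length $s$. A superlevel set of $p$ with length $\ell$ meets at most $\ell/s+2$ bins. Integrating over levels shows that the suprema of $p$ on the bins sum to at most $1/s+2\sup p$. Conditionally on the line, the attacker therefore succeeds with probability at most

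$$2\epsilon\,\big(1/s+2\sup p\big). \tag{9}$$

### A. Proof of Proposition 2

The support function of an intersection of two symmetric convex bodies is the infimal convolution of their support functions. So some linear $h$ satisfies

$$\Delta\|h\|_*+\mathrm{Var}_\mu(g-h)^{1/2}=\lambda.$$

Add a constant to $h$ so that $g-h$ has mean zero. Proposition 1 applies with $L\Delta+2\sigma\le2\lambda$ and gives the lower bound.

For the upper bound, condition on a line $x+\mathbb Rv$. The coefficient of $v$ is Gaussian with variance $(v^\top\Sigma^{-1}v)^{-1}\ge1$. So the secret has density at most $1/(\sqrt{2\pi}\lambda)$. Cut the lines at $g\in2\lambda\mathbb Z$. The bins have length $2\|v\|\le2\Delta$, and (9) is at most $3\epsilon/\lambda$. ∎

### B. Proof of Proposition 3

The $n+1$ spacings $\theta_i-\theta_{i-1}$ are uniform on the simplex. A sum of $d$ of them has law $\mathrm{Beta}(d,n+1-d)$, with variance at most $\min\{d,n+1-d\}/n^2$.

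Put $M=(n^2\Delta)^{2/3}$. Then $\lambda=n\Delta$ if $M\le1$, $\lambda=\sqrt M/n=n\Delta/M$ if $1\le M\le m_0$, and $\lambda=\sqrt{m_0}/n$ if $M\ge m_0$.

*Lower bound.* By Proposition 1, it suffices to find $h$ with $L\Delta+2\sigma\le4\lambda$.

- If $M\le1$, take $h=g$. Then $L=n$ and $\sigma=0$.
- If $1\le M\le m_0$, let $h$ be the average of the $\theta_i$ with $|i-k|<m$, where $m=\lfloor M\rfloor\ge M/2$. Then $L\Delta=n\Delta/(2m-1)\le2\lambda$. Since $\mathbb E\theta_i=i/(n+1)$, the function $g-h$ has mean zero. It is an average of variables with standard deviation at most $\sqrt m/n$, so $\sigma\le\lambda$.
- If $M\ge m_0$, take the constant $h=\mathbb E\theta_k$. Then $L=0$ and $\sigma\le\lambda$.

*Distortion.* Along a bin of Mechanism 2, only $2m-1$ coordinates move, and none moves faster than $\theta_k$. So its length is at most $\frac{2m-1}n\cdot\frac{n\Delta}m\le2\Delta$.

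*Privacy.* Let $W=\theta_{k+m}-\theta_{k-m}$. Write the spacings as normalized i.i.d. exponential variables. The beta-gamma independence property shows that $(\theta_k-\theta_{k-m})/W$ has law $\mathrm{Beta}(m,m)$ and is independent of everything that the mechanism holds fixed. The maximum of this beta density is

$$(2m-1)\binom{2m-2}{m-1}4^{1-m}\le\frac{2m-1}{\sqrt m}.$$

Also $\mathbb E[1/W]=n/(2m-1)$. Averaging (9) over the segments gives

$$\Pi_\epsilon\le2\epsilon\Big(\frac m{n\Delta}+\frac{2n}{\sqrt m}\Big).$$

In each of the three regimes, the stated choice of $m$ has $m/(n\Delta)\le1/\lambda$ and $n/\sqrt m\le\sqrt2/\lambda$. Hence $\Pi_\epsilon\le8\epsilon/\lambda$. ∎

### C. Proof of Proposition 4

For a direction $v\ne0$, put $v_0=v_{n+1}=0$ and $d_i=v_i-v_{i-1}$. Scale $v$ so that $\sum_i(d_i)_-=1$. The $d_i$ sum to zero, so $|v_k|\le1$.

Let $t_v(\theta)=\sup\{t:\theta+tv\in\Theta\}$. For $t\ge0$, the event $t_v(\theta)>t$ says that the $i$th spacing exceeds $t(d_i)_-$ for every $i$. This describes a copy of the simplex scaled by $1-t$, so

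$$\mathbb P\big(t_v(\theta)>t\big)=(1-t)_+^n\le e^{-nt}.$$

The output determines the bin. It therefore determines the bin's direction $v$ and the exit point $z=\theta+t_v(\theta)v$. For a single-point bin, use any of the $N$ directions.

Let the attacker guess $z_k-\epsilon v_k$. The error is $|t_v(\theta)-\epsilon|\,|v_k|$, which is at most $\epsilon$ whenever $t_v(\theta)\le2\epsilon$. By a union bound, this condition holds for all $N$ directions with probability at least $1-Ne^{-2n\epsilon}$. ∎
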